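# Numerical Dynamic Programming with Shape-Preserving Least Squares: A Hilbert Space Contraction for One-Asset Concave Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a concave accumulation problem with one asset confined to a compact interval, discount factor $\beta$, and stationary Markov shocks of any dimension. We show that, on increasing concave functions, its Bellman operator contracts the $L^2$ distance between square roots of marginal values by the factor $\sqrt\beta$. Value function iteration therefore converges when these roots are fitted by least squares in any closed convex family with the right shape, including polynomials of any degree and splines on any mesh. The error of the limit is at most $(1-\beta)^{-1/2}$ times the least error possible in the family. A randomized version with $n$ coefficients reaches this accuracy in mean square, up to a constant factor, with $n$ maximizations per iteration. These results need neither smoothness nor interior solutions.

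Economists who solve continuous-state dynamic programs usually choose between accuracy and a guarantee of convergence. Polynomials and splines approximate smooth functions well, but value function iteration with them can diverge. Linear interpolation always converges, but needs many nodes.

Judd and Solnick (1994) asked for polynomial methods with both virtues, and proposed preserving shape and using the slopes supplied by the envelope theorem. They showed that shape-preserving iterates eventually lie in a band around the solution whose width is of the order of the mesh. This gives neither convergence on a fixed mesh nor high-order accuracy. Cai and Judd (2013) gave numerical evidence that shape constraints stabilize polynomial methods. Yang and Boyd (2023) fit the gradients of convex quadratics.

Most convergence theorems require an approximation scheme which is nonexpansive in the supremum norm; see Gordon (1995), Santos and Vigo-Aguiar (1998), and Stachurski (2008). Linear schemes of this kind which reproduce constants take averages of the data, and are at best second-order accurate. Li and Stachurski (2014) obtain a contraction for marginal utilities in savings problems, again in the supremum norm. Nascimento and Powell (2013) prove convergence for piecewise linear concave functions in storage problems with finitely many shocks.

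Least squares can use any basis, but it is nonexpansive in a Hilbert norm. Tsitsiklis and Van Roy (1997, 1999) found a matching contraction for the evaluation of a fixed policy and for optimal stopping. Mousavi and Glynn (2013) added shape constraints in the first case. For general control, the bounds of Munos and Szepesvári (2008) require the family to approximate the Bellman image of each of its members, and do not assert that the iterates converge.

In this paper we find a Hilbert space contraction for the concave stochastic growth and savings problem studied by Judd and Solnick. The object to fit is the *square root of the slope* of the value function. Monotonicity makes this root well defined, and concavity makes the Bellman operator contract it. The resulting error bounds depend only on how well the family approximates the true solution.

We first give sufficient conditions for the contraction and verify them for the accumulation problem. We then derive three algorithms, the last of which needs only observations of the shocks. We finish with rates for polynomials and splines, extensions to other technologies, and examples which mark the limits of the approach.

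## 1. Dynamic Programming Problems with One Endogenous State

The state is $(k,\theta)$, where $k\in[a,b]$. The shock $\theta$ is a Markov chain on a standard Borel space. It is unaffected by $k$ and by the control, and it has an invariant probability $\pi$. With control $x$, payoff $v$, and $0<\beta<1$, the Bellman operator is

$$(TV)(k,\theta)=\sup_{x\in D(k,\theta)}\ v(x,k,\theta)+\beta E\{V(k^+,\theta^+)\mid k,\theta,x\},$$

where $k^+\in[a,b]$ may be random.

An unmarked integral is taken with respect to $dk\,\pi(d\theta)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the corresponding space $L^2$. A prime on a value function denotes its derivative in $k$. All functions are measurable, and relations between them hold almost everywhere. Since $\pi$ is invariant, conditional expectation respects this convention.

Let $\mathcal V$ be the set of functions which are continuous, nondecreasing and concave in $k$, with $V(a,\cdot)$ and $V(b,\cdot)$ integrable. We assume that $T$ maps $\mathcal V$ into itself and that the value function $V^*=TV^*$ lies in $\mathcal V$. This will hold in each of our applications.

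Adding a function of $\theta$ alone to $V$ does not change the slope of $TV$. We may therefore define an operator on slopes by

$$R(V')=(TV)'.$$

Its domain consists of the nonnegative integrable functions which are nonincreasing in $k$. Their square roots form a closed convex cone $\mathcal K\subset L^2$. For $q\in\mathcal K$ define

$$V_q(k,\theta)=\int_a^k q(z,\theta)^2\,dz,\qquad Sq=\sqrt{R(q^2)}.$$

Then $q^*=\sqrt{(V^*)'}$ is a fixed point of $S$.

Discounting has the following consequence for slopes.

**Lemma 1.** *If $p\le\tilde p$, then $\int(R\tilde p-Rp)\le\beta\int(\tilde p-p)$.*

**Proof.** Let $V,\tilde V$ have slopes $p,\tilde p$. The difference $\Delta=\tilde V-V$ is nondecreasing in $k$, so for every $k$,

$$\beta E\{\Delta(a,\theta^+)\mid\theta\}\le(T\tilde V-TV)(k,\theta)\le\beta E\{\Delta(b,\theta^+)\mid\theta\}.$$

Use the upper bound at $k=b$ and the lower bound at $k=a$, subtract, and integrate against the invariant measure $\pi$. ■

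We need two further properties. With $\kappa=1$, they are versions of the monotonicity and concavity which Coleman (1991) used to study Euler equations.

**Definition 2.** *$T$ is monotone in slopes if $p\le\tilde p$ implies $Rp\le R\tilde p$. It has slope elasticity at most $\kappa$, where $\kappa\ge1$, if $R(\lambda p)\le\lambda^\kappa Rp$ for all $p$ and all $\lambda\ge1$.*

**Theorem 3.** *If $T$ is monotone in slopes and has slope elasticity at most $\kappa$, then*

$$\|Sq-S\tilde q\|\le\sqrt{\kappa\beta}\,\|q-\tilde q\|\qquad\text{for all }q,\tilde q\in\mathcal K.$$

**Proof.** Put $p=q^2$ and $\tilde p=\tilde q^2$. For $\lambda\ge1$, the function $\bar p=\max(p,\lambda\tilde p)$ lies in the domain of $R$. The two hypotheses give

$$Rp-\lambda^\kappa R\tilde p\le R\bar p-R(\lambda\tilde p),$$

and the right side is nonnegative. Since $\bar p-\lambda\tilde p=(p-\lambda\tilde p)_+$, Lemma 1 yields

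$$\int(Rp-\lambda^\kappa R\tilde p)_+\le\beta\int(p-\lambda\tilde p)_+.\tag{1}$$

For numbers $x,y\ge0$ we have the identity

$$(\sqrt x-\sqrt y)^2=\int_1^\infty\big[(x-\lambda y)_++(y-\lambda x)_+\big]\frac{d\lambda}{2\lambda^{3/2}}.\tag{2}$$

Indeed, if $x=ry$ with $r\ge1$, the integral equals $y[r(1-r^{-1/2})-(r^{1/2}-1)]=y(\sqrt r-1)^2$. If $y=0$, it equals $x$. The other cases follow by symmetry.

Add to (1) the inequality with $p$ and $\tilde p$ exchanged, and integrate against $d\lambda/(2\lambda^{3/2})$. By (2), the right side becomes $\beta\|q-\tilde q\|^2$. On the left substitute $\tau=\lambda^\kappa$. Since $\tau\ge1$ and $\kappa\ge1$,

$$\frac{d\lambda}{2\lambda^{3/2}}=\frac{d\tau}{2\kappa\,\tau^{1+1/(2\kappa)}}\ge\frac1\kappa\,\frac{d\tau}{2\tau^{3/2}}.$$

By (2) again, the left side is at least $\|Sq-S\tilde q\|^2/\kappa$. ■

The derivation of (1) adapts an argument of Crandall and Tartar (1980). Bénilan and Crandall (1991) use similar inequalities with additive constants where we use multiples. The distance $\|q-\tilde q\|$ is the Hellinger distance between the marginal values, and (2) is an instance of the integral representation of statistical divergences (Liese and Vajda, 2006).

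## 2. The Accumulation Problem

An agent with wealth $k$ observes $\theta$, receives gross income $f(k,\theta)$, and divides it between consumption and next period's wealth $y$:

$$(TV)(k,\theta)=\max_{a\le y\le\min\{b,f(k,\theta)\}}u\big(f(k,\theta)-y,\theta\big)+\beta E\{V(y,\theta^+)\mid\theta\}.\tag{3}$$

We call (3) a *concave accumulation problem* under the following assumptions.

- The functions $u(\cdot,\theta)$ on $[0,\infty)$ and $f(\cdot,\theta)$ on $[a,b]$ are continuous, nondecreasing and concave. The value $u(0,\theta)=-\infty$ is allowed.
- We have $f(a,\theta)\ge a$, and $u(f(k,\theta)-a,\theta)$ is bounded in $(k,\theta)$.

This covers one-sector stochastic growth and saving under a borrowing constraint, including all the numerical examples of Judd and Solnick. Marginal products may be unbounded and constraints may bind.

The usual argument shows that $T$ preserves $\mathcal V$. It is a supremum norm contraction on the bounded members of $\mathcal V$, so $V^*$ is a bounded member of $\mathcal V$.

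**Theorem 4.** *In every concave accumulation problem, $T$ is monotone in slopes and has slope elasticity at most one. Hence*

$$\Big\|\sqrt{(TV)'}-\sqrt{(T\tilde V)'}\Big\|\le\sqrt\beta\,\Big\|\sqrt{V'}-\sqrt{\tilde V'}\Big\|\qquad\text{for all }V,\tilde V\in\mathcal V.$$

**Proof.** Fix $\theta$ and let $W(y)=E\{V(y,\theta^+)\mid\theta\}$. Then $W'$ is the conditional expectation of $V'$. Raising $V'$ raises $W'$, and multiplying $V'$ by $\lambda$ multiplies $W'$ by $\lambda$.

Put $\bar c=f(b)-a$. For $z\in[a,b+\bar c]$ define the value of income $z$ by

$$U(z)=\max\{u(c)+\beta W(y):\ c+y=z,\ 0\le c\le\bar c,\ a\le y\le b\}.$$

The function $U$ is nondecreasing and concave, and $TV=U\circ f$. Thus $(TV)'=U'(f)f'$ on the initial interval where $f$ is strictly increasing, and $(TV)'=0$ afterwards. It suffices to prove the two properties for $U'$.

For $g$ equal to $u$, $W$ or $U$, and a price $t>0$, let $d_g(t)$ be the smallest maximizer of $g(z)-tz$ on the interval specified above. By concavity, at interior points of differentiability,

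$$g'(z)>t\iff z<d_g(t).\tag{4}$$

Maximizing $U(z)-tz$ separates into a choice of $c$ and a choice of $y$, so

$$d_U(t)=d_u(t)+d_W(t/\beta).\tag{5}$$

If $W'$ rises, then $d_W$ rises by (4), $d_U$ rises by (5), and $U'$ rises by (4). This is monotonicity in slopes.

Next replace $W$ by $\lambda W$, where $\lambda\ge1$, and call the result $U_\lambda$. Since $d_u$ is nonincreasing,

$$d_{U_\lambda}(\lambda t)=d_u(\lambda t)+d_W(t/\beta)\le d_U(t).$$

By (4), $U_\lambda'(z)>\lambda t$ implies $U'(z)>t$. Hence $U'_\lambda\le\lambda U'$, and Theorem 3 applies with $\kappa=1$. ■

## 3. Convergent Solution Methods

In this section we assume the hypotheses of Theorem 3, with

$$\delta\equiv\kappa\beta<1.$$

For concave accumulation problems this is automatic, with $\delta=\beta$.

**3.1. Shape-Preserving Least Squares.** A *shape-preserving family* is any nonempty closed convex set $C\subset\mathcal K$. An example is the set of members of a finite-dimensional linear space which are nonnegative and nonincreasing in $k$. Every $q\in C$ represents a nondecreasing concave value function $V_q$.

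For shocks of high dimension one can take $q=\sum\alpha_{ij}B_i(k)\psi_j(\theta)$. Here the $B_i$ are B-splines, the $\psi_j$ are nonnegative and square integrable, and the $\alpha_{ij}$ are nonnegative and nonincreasing in $i$. Fitting is then a quadratic program.

Let $\Pi$ be the least squares projection onto $C$. Write

$$q^\circ=\Pi q^*,\qquad e=\|q^\circ-q^*\|,$$

so that $e$ is the least error attainable in $C$.

**Theorem 5.** *Let $C$ be any shape-preserving family. The iteration $q_{m+1}=\Pi Sq_m$ has a unique fixed point $\hat q$. From any $q_0\in C$,*

$$\|q_m-\hat q\|\le\delta^{m/2}\|q_0-\hat q\|,\qquad\text{and}\qquad\|\hat q-q^*\|\le\frac e{\sqrt{1-\delta}}.$$

**Proof.** Projection onto a closed convex set is nonexpansive. By Theorem 3, $\Pi S$ is a contraction of $C$ with modulus $\sqrt\delta$. It remains to bound the error of its fixed point.

For any $q\in\mathcal K$, let $\rho=Sq-q$. Expanding $\|Sq-q^*\|^2$ gives

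$$2\langle\rho,q^*-q\rangle=\|\rho\|^2+\|q-q^*\|^2-\|Sq-q^*\|^2.$$

Theorem 3 and the Cauchy–Schwarz inequality now give

$$2\langle\rho,q^\circ-q\rangle\ge\|\rho\|^2+(1-\delta)\|q-q^*\|^2-2e\|\rho\|.\tag{6}$$

At $q=\hat q$ the left side is nonpositive, because $\hat q$ is the projection of $S\hat q$. Therefore

$$(1-\delta)\|\hat q-q^*\|^2\le2e\|\rho\|-\|\rho\|^2\le e^2.\qquad■$$

This is the counterpart of the bound of Tsitsiklis and Van Roy (1999) for optimal stopping. The family need not approximate the intermediate functions $Sq_m$, which may have kinks and jumps even when $q^*$ is smooth.

**3.2. Iteration on Finitely Many Nodes.** The projection in Theorem 5 uses integrals of $Sq_m$. We next show that it is enough to evaluate $Sq_m$ at as many nodes as there are coefficients.

Each evaluation is the slope from one Bellman maximization. In (3), with differentiable primitives and positive consumption $c$, it is $(Sq)(k,\theta)=\sqrt{u_c(c,\theta)f_k(k,\theta)}$.

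Let $C$ lie in an $n$-dimensional space $H\subset L^2$ with orthonormal basis $\varphi_1,\dots,\varphi_n$. For $z=(k,\theta)$ define

$$K_z=\sum_j\varphi_j(z)\varphi_j,\qquad w(z)=\frac1n\sum_j\varphi_j(z)^2.$$

Then $\langle K_z,h\rangle=h(z)$ for $h\in H$, $\|K_z\|^2=nw(z)$, and $w$ is a probability density. This density is used for least squares by Cohen and Migliorati (2017), and for gradient descent by Gruhlke, Nouy and Trunschke (2024).

Given $q_m\in C$, draw new independent nodes $z_1,\dots,z_n$ from $w$, and set

$$g_m=\frac1n\sum_{i=1}^n\frac{(Sq_m-q_m)(z_i)}{w(z_i)}K_{z_i},\qquad q_{m+1}=\Pi\big(q_m+\tfrac14g_m\big).\tag{7}$$

**Theorem 6.** *For any shape-preserving family $C\subset H$ and any $q_0\in C$, the iteration (7) satisfies*

$$\big(E\|q_m-q^*\|^2\big)^{1/2}\le\Big(\frac{3+\delta}4\Big)^{m/2}\|q_0-q^*\|+\frac{(1+\sqrt2)\,e}{\sqrt{1-\delta}}.$$

**Proof.** Condition on $q_m=q$ and let $\rho=Sq-q$. Each of the $n$ terms averaged in $g_m$ has mean equal to the orthogonal projection of $\rho$ on $H$. Each has second moment at most $n\|\rho\|^2$. By independence, $E\|g_m\|^2\le2\|\rho\|^2$.

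Since $\Pi$ is nonexpansive and $q^\circ-q\in H$, inequality (6) gives

$$\begin{aligned}
E\|q_{m+1}-q^\circ\|^2&\le\|q-q^\circ\|^2-\tfrac12\langle\rho,q^\circ-q\rangle+\tfrac18\|\rho\|^2\\
&\le\|q-q^\circ\|^2-\tfrac{1-\delta}4\|q-q^*\|^2+\tfrac12e\|\rho\|-\tfrac18\|\rho\|^2\\
&\le\tfrac{3+\delta}4\|q-q^\circ\|^2+\tfrac12e^2.
\end{aligned}$$

The last step uses $\|q-q^\circ\|=\|\Pi q-\Pi q^*\|\le\|q-q^*\|$. Iterating,

$$E\|q_m-q^\circ\|^2\le\Big(\frac{3+\delta}4\Big)^m\|q_0-q^*\|^2+\frac{2e^2}{1-\delta}.$$

Take square roots and add $\|q^\circ-q^*\|=e$. ■

Thus $O\big(n(1-\delta)^{-1}\log(1/\epsilon)\big)$ maximizations reduce the first term by the factor $\epsilon$. This is the order of the count for ordinary value iteration on $n$ states. The constant does not depend on the basis or on the dimension of $\theta$. The count excludes the work of sampling, of projection, and of the expectation inside each maximization.

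**3.3. Iteration on Observed Shocks.** In a concave accumulation problem, we can also dispense with the transition law of $\theta$. Define

$$(MW)(k,\theta)=\max_y\ u(f(k,\theta)-y,\theta)+\beta W(y,\theta),\qquad(PV)(k,\theta)=E\{V(k,\theta^+)\mid\theta\},$$

with $y$ constrained as in (3). Then $T=MP$. The expected value function $W^*=PV^*$ determines the optimal policy and is a fixed point of $PM$.

The proof of Theorem 4 verifies the properties in Definition 2 for $M$ and $P$ separately, so they hold for $PM$. The bounds in the proof of Lemma 1 also hold for $PM$. By the proof of Theorem 3, the operator

$$\bar Sq=\sqrt{(PMV_q)'}$$

is a contraction of $\mathcal K$ with modulus $\sqrt\beta$. Its fixed point is $\bar q=\sqrt{(W^*)'}$. Let $\bar e$ be the distance from $\bar q$ to $C$.

Suppose we observe independent pairs $(\theta_m,\theta_m^+)$, $m\ge1$, each distributed as two consecutive states of the stationary chain. We keep $H$ and its orthonormal basis, and start from any $q_1\in C$.

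At step $m$, draw $k_m$ uniformly from $[a,b]$ and put $z_m=(k_m,\theta_m)$. One maximization, which involves no expectation, gives $Y_m=(MV_{q_m})'(k_m,\theta_m^+)$. With $\mu=1-\sqrt\beta$, set

$$g_m=(b-a)\,\frac{Y_m-q_m(z_m)^2}{q_m(z_m)}\,K_{z_m},\qquad q_{m+1}=\Pi\Big(q_m+\frac{g_m}{\mu(m+1)}\Big).$$

**Theorem 7.** *In a concave accumulation problem, suppose that the members of $C\subset H$ are positive and that $E\{\|g_m\|^2\mid q_m=q\}\le G^2$ for all $q\in C$. Then, for $m\ge1$,*

$$\big(E\|q_{m+1}-\bar q\|^2\big)^{1/2}\le\frac{3\bar e+G/\sqrt{m+1}}{1-\sqrt\beta}.$$

**Proof.** Condition on $q_m=q$. Put $s=\bar Sq$ and $h=\Pi\bar q$. Since $E\{Y_m\mid z_m\}=s(z_m)^2$,

$$E\langle g_m,h-q\rangle=\int\frac{(s^2-q^2)(h-q)}q=\|q-h\|^2-\|s-h\|^2+\int\frac{(s-q)^2h}q.$$

The second equality is an algebraic identity between the integrands, and its last term is nonnegative. By contraction,

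$$\|s-h\|\le\|\bar Sq-\bar Sh\|+\|\bar Sh-h\|\le\sqrt\beta\,\|q-h\|+2\bar e.$$

Convexity of the square then gives $\|s-h\|^2\le\sqrt\beta\|q-h\|^2+4\bar e^2/\mu$. Hence

$$E\langle g_m,h-q\rangle\ge\mu\|q-h\|^2-4\bar e^2/\mu.$$

Let $A_m=E\|q_m-h\|^2$. Since $\Pi$ is nonexpansive,

$$A_{m+1}\le\frac{m-1}{m+1}A_m+\frac{8\bar e^2}{\mu^2(m+1)}+\frac{G^2}{\mu^2(m+1)^2}.$$

Multiplying by $m(m+1)$ and summing gives $\mu^2A_{m+1}\le4\bar e^2+G^2/(m+1)$. Take square roots and add $\|h-\bar q\|=\bar e$. ■

The moment condition holds, for example, when the basis functions and the $Y_m$ are uniformly bounded and the members of $C$ lie between two positive constants.

**3.4. Error Bounds for Values and Policies.** Our norm controls the quantities of economic interest.

**Theorem 8.** *In a concave accumulation problem, let $q\in\mathcal K$, $\epsilon=\|q-q^*\|$, and $\eta=\epsilon(2\|q^*\|+\epsilon)$. Let $c_q$ be a consumption rule which attains the maximum in $TV_q$, and let $c^*$ be an optimal rule.*

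*(i) The $\pi$-average of $\max_k|V^*(k,\theta)-V^*(a,\theta)-V_q(k,\theta)|$ is at most $\eta$.*

*(ii) If $\theta_0$ has law $\pi$, then from any initial wealth the expected lifetime loss from following $c_q$ is at most $\beta\eta/(1-\beta)$.*

*(iii) If $u$ and $f$ are differentiable in their first arguments and $c_q,c^*>0$, then*

$$\int f_k\Big(\sqrt{u_c(c_q,\theta)}-\sqrt{u_c(c^*,\theta)}\Big)^2\le\beta\epsilon^2.$$

**Proof.** Let $\omega(\theta)=\int_a^b|q^2-(q^*)^2|\,dk$. By Cauchy–Schwarz its $\pi$-average is at most $\|q-q^*\|\,\|q+q^*\|\le\eta$. This proves (i).

Let $y$ and $y^*$ be the savings chosen by the two rules at $(k,\theta)$, and put $\Delta=P(V^*-V_q)$. Since $y$ is optimal for $V_q$,

$$V^*(k,\theta)-u(c_q,\theta)-\beta(PV^*)(y,\theta)\le\beta[\Delta(y^*,\theta)-\Delta(y,\theta)]\le\beta E\{\omega(\theta^+)\mid\theta\}.$$

The lifetime loss is the expected discounted sum of the left side along the path generated by $c_q$. Every $\theta_t$ has law $\pi$, which gives (ii).

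By the envelope theorem, the integral in (iii) is $\|Sq-Sq^*\|^2$. Theorem 4 bounds it. ■

## 4. Applications and Examples

**4.1. Polynomials and Splines.** Suppose that $\theta$ takes finitely many values, and fix an integer $r\ge2$. We consider two families of functions which are nonnegative and nonincreasing in $k$.

- In the first, each $q(\cdot,\theta)$ is a polynomial of degree at most $N$. The value function $V_q$ is then a concave polynomial.
- In the second, each $q(\cdot,\theta)$ is a $C^{r-2}$ spline of degree $r-1$ on $N$ equal intervals. The value function is then a concave $C^{r-1}$ spline.

We use the theorems of DeVore (1977a, 1977b). If $g\in C^r[a,b]$ is nonincreasing and $N\ge r$, then there are a nonincreasing polynomial and a nonincreasing spline of these kinds within $AN^{-r}\max|g^{(r)}|$ of $g$ in the supremum norm. The constant $A$ depends only on $r$ and $b-a$.

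**Corollary 9.** *Consider a fixed concave accumulation problem with finitely many shocks, and apply (7) from $q_0=0$ with a suitable $N$.*

*(i) If each $q^*(\cdot,\theta)$ is in $C^r[a,b]$, either family attains root mean square error $\epsilon$ with $O(\epsilon^{-1/r}\log(1/\epsilon))$ maximizations.*

*(ii) If each $q^*(\cdot,\theta)$ is analytic on $[a,b]$, the polynomial family does so with $O(\log^2(1/\epsilon))$ maximizations.*

**Proof.** In case (i), add the error bound to DeVore's approximation to make it nonnegative. This gives $e=O(N^{-r})$.

In case (ii), approximate $\partial q^*/\partial k$ by a polynomial of degree $N-1$ with uniform error at most $\zeta=O(\sigma^N)$, where $\sigma<1$. Subtract $\zeta$ and integrate from $b$, starting at the value $q^*(b,\theta)$. The result is nonincreasing and nonnegative, and has error at most $2\zeta(b-a)$. Thus $e=O(\sigma^N)$.

In both cases $n=O(N)$, and Theorem 6 requires $O(\log(1/\epsilon))$ iterations. ■

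By comparison, a piecewise linear value function has piecewise constant slopes. It needs on the order of $1/\epsilon$ nodes to reach this accuracy for a smooth, increasing, strongly concave $V^*$.

**4.2. Other Technologies.** Judd and Solnick also allow nonconcave $f$. Our results cover this case when fair lotteries are available. They also cover payoffs which are not of the form $u(f(k)-y)$, under a condition on the primitives.

**Theorem 10.** *(i) Drop the concavity of $f$ from Section 2. Suppose that, after seeing $\theta$ and before producing, the agent may exchange $k$ for any lottery on $[a,b]$ with mean $k$. Then the hypotheses of Theorem 3 hold with $\kappa=1$.*

*(ii) Let $TV=\max_{y\in[a,b]}F(k,y,\theta)+\beta E\{V(y,\theta^+)\mid\theta\}$. Suppose that $F$ is bounded, and is concave and $C^1$ in $(k,y)\in[a,b]^2$ with $F_k>0>F_y$. Suppose also that $F_k$ is nondecreasing in $y$ and that $F_k/|F_y|^\kappa$ is nonincreasing in $y$, where $\kappa\ge1$. Then the hypotheses of Theorem 3 hold with this $\kappa$.*

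*Theorems 5 and 6 therefore apply in case (i), and in case (ii) when $\kappa\beta<1$.*

**Proof.** In both cases $T$ preserves $\mathcal V$, and $V^*\in\mathcal V$, as in Section 2. We use the following observation. If $g$ and $\tilde g$ are continuous on $[a,b]$ and $\tilde g-g$ is nondecreasing, then the smallest maximizer of $\tilde g$ is at least that of $g$.

(i) Here $TV$ is the least concave majorant of $U\circ f$, with $U$ as in Theorem 4. For continuous $g$, the smallest maximizer of $g(k)-tk$ is unchanged when $g$ is replaced by its concave majorant. By the observation and (4), if $\tilde g-g$ is nondecreasing then the majorant of $\tilde g$ has the larger slope.

The proof of Theorem 4 shows that $\tilde U-U$ is nondecreasing when $\tilde V'\ge V'$, and that $\lambda U-U_\lambda$ is nondecreasing. Both facts survive composition with $f$. Taking majorants gives the two properties.

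(ii) Almost everywhere, $(TV)'=F_k(k,y,\theta)$, where $y$ is the smallest maximizer. Raising $V'$ raises $y$ by the observation, and so raises $F_k$.

Now let $y_\lambda\ge y$ be the smallest maximizer for $\lambda V$, and write $W=PV$. If $y_\lambda=y$, the elasticity bound is immediate. If $y_\lambda>y$, the one-sided first-order conditions and the concavity of $W$ give

$$|F_y(k,y_\lambda)|\le\lambda\beta W'(y_\lambda-)\le\lambda\beta W'(y+)\le\lambda|F_y(k,y)|.$$

Therefore $F_k(k,y_\lambda)\le\lambda^\kappa F_k(k,y)$. ■

**4.3. Limits of the Approach.** One might try to fit some other function of the slope. The square root is the only choice which works for all accumulation problems.

**Theorem 11.** *Let $\Phi:[0,\infty)\to\mathbb R$ be continuous. Suppose that $\|\Phi((TV)')-\Phi((T\tilde V)')\|\le\|\Phi(V')-\Phi(\tilde V')\|$ for all $V,\tilde V\in\mathcal V$, in every deterministic concave accumulation problem on $[0,1]$. Then $\Phi(p)=A+B\sqrt p$ for constants $A$ and $B$.*

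**Proof.** For $r,p>0$, take $u=0$, $f(k)=\min(rk,1)$, $V(k)=p\min(k,r)$, and $\tilde V=0$. Then $TV=\beta p\min(rk,1)$ and $T\tilde V=0$. With $\Psi=(\Phi-\Phi(0))^2$, the hypothesis reads $\Psi(\beta rp)\le r\Psi(p)$.

Letting $\beta\to1$ gives $\Psi(rp)/(rp)\le\Psi(p)/p$ for all $r,p>0$. Hence $\Psi(p)/p$ is constant, and continuity fixes the sign of $\Phi-\Phi(0)$. ■

The same example shows that the modulus $\sqrt\beta$ in Theorem 4 is attained.

*Concavity of the iterates cannot be dropped.* On $[0,1]$ take $u(c)=c$ and $f(k)=k$. Consider the nondecreasing, nonconcave functions $V_t=(t^2/\beta)(k-\frac12)_+$ for $t$ near $2$. Then

$$TV_t=\max\{k,\ t^2(k-\tfrac12)\}.$$

The root of its slope jumps from $1$ to $t$ at $k=t^2/(2t^2-2)$. The distance between $TV_t$ and $TV_2$ is thus of order $|t-2|^{1/2}$, while that between $V_t$ and $V_2$ is of order $|t-2|$. Without the shape constraint, $T$ is not even Lipschitz in our distance.

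*The direct analogue for two assets is false.* On $[0,1]^2$, let utility be zero and let only the first asset survive the period, so that $TV(k_1,k_2)=\beta V(k_1,0)$. Take a smooth $V$ with positive partial derivatives and negative definite Hessian. Add $\zeta\sin(k_1/h)\exp(-k_2/h)$, with $\zeta$ small enough, given $h$, to keep these properties.

The squared $L^2$ change in the roots of the partial derivatives is of order $\zeta^2/h$ before applying $T$, and of order $\zeta^2/h^2$ afterwards. The ratio is unbounded as $h\to0$.

## 5. Conclusions

In concave accumulation problems with one asset, high-order accuracy is compatible with guaranteed convergence. Fitting the square root of the marginal value by shape-preserving least squares makes value function iteration a contraction for every basis, mesh and discount factor. Its error is within the factor $(1-\beta)^{-1/2}$ of the best available in the family. Problems with several endogenous states, and nonconcave problems without lotteries, are not covered.

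## References

[1] Bénilan, P., and M. G. Crandall. "Completely Accretive Operators." In *Semigroup Theory and Evolution Equations*, Dekker, 1991, 41–75.

[2] Cai, Y., and K. L. Judd. "Shape-Preserving Dynamic Programming." *Mathematical Methods of Operations Research* 77 (2013): 407–421.

[3] Cohen, A., and G. Migliorati. "Optimal Weighted Least-Squares Methods." *SMAI Journal of Computational Mathematics* 3 (2017): 181–203.

[4] Coleman, W. J. "Equilibrium in a Production Economy with an Income Tax." *Econometrica* 59 (1991): 1091–1104.

[5] Crandall, M. G., and L. Tartar. "Some Relations between Nonexpansive and Order Preserving Mappings." *Proceedings of the American Mathematical Society* 78 (1980): 385–390.

[6] DeVore, R. A. "Monotone Approximation by Splines." *SIAM Journal on Mathematical Analysis* 8 (1977a): 891–905.

[7] DeVore, R. A. "Monotone Approximation by Polynomials." *SIAM Journal on Mathematical Analysis* 8 (1977b): 906–921.

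[8] Gordon, G. J. "Stable Function Approximation in Dynamic Programming." *Proceedings of the Twelfth International Conference on Machine Learning* (1995): 261–268.

[9] Gruhlke, R., A. Nouy, and P. Trunschke. "Optimal Sampling for Stochastic and Natural Gradient Descent." Preprint, 2024.

[10] Judd, K. L., and A. Solnick. "Numerical Dynamic Programming with Shape-Preserving Splines." Manuscript, Hoover Institution, 1994.

[11] Li, H., and J. Stachurski. "Solving the Income Fluctuation Problem with Unbounded Rewards." *Journal of Economic Dynamics and Control* 45 (2014): 353–365.

[12] Liese, F., and I. Vajda. "On Divergences and Informations in Statistics and Information Theory." *IEEE Transactions on Information Theory* 52 (2006): 4394–4412.

[13] Mousavi, M., and P. W. Glynn. "Shape-Constrained Estimation of Value Functions." arXiv:1312.7035, 2013.

[14] Munos, R., and C. Szepesvári. "Finite-Time Bounds for Fitted Value Iteration." *Journal of Machine Learning Research* 9 (2008): 815–857.

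[15] Nascimento, J., and W. B. Powell. "An Optimal Approximate Dynamic Programming Algorithm for Concave, Scalar Storage Problems with Vector-Valued Controls." *IEEE Transactions on Automatic Control* 58 (2013): 2995–3010.

[16] Santos, M. S., and J. Vigo-Aguiar. "Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models." *Econometrica* 66 (1998): 409–426.

[17] Stachurski, J. "Continuous State Dynamic Programming via Nonexpansive Approximation." *Computational Economics* 31 (2008): 141–160.

[18] Tsitsiklis, J. N., and B. Van Roy. "An Analysis of Temporal-Difference Learning with Function Approximation." *IEEE Transactions on Automatic Control* 42 (1997): 674–690.

[19] Tsitsiklis, J. N., and B. Van Roy. "Optimal Stopping of Markov Processes: Hilbert Space Theory, Approximation Algorithms, and an Application to Pricing High-Dimensional Financial Derivatives." *IEEE Transactions on Automatic Control* 44 (1999): 1840–1851.

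[20] Yang, A., and S. Boyd. "Value-Gradient Iteration with Quadratic Approximate Value Functions." arXiv:2307.07086, 2023.
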